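\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Excess Risk Bounds for Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known $\mathcal{O}(1/\sqrt n)$ excess risk bounds for \emph{relaxed} RatioCut and \emph{relaxed} NCut, due to Li, Ouyang and Liu, were derived from $U$-processes and the perturbation theory of integral operators. This paper gives one short proof for both algorithms, with smaller constants. It consists of a variance computation, McDiarmid's inequality and the diagonalization of a $K\times K$ matrix. We also clarify the hypotheses. The function space originally used for RatioCut exists only for a point mass, so we allow any reproducing kernel Hilbert space with a bounded continuous kernel. The boundedness hypothesis has to concern the function class. If it concerns only the computed eigenfunctions, the bound can fail with its stated constant, and we prove it with a problem-dependent one.
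\end{abstract}

\section{Introduction}
Spectral clustering groups data by means of the first $K$ eigenvectors of a graph Laplacian \cite{tutorial}. These eigenvectors solve a relaxed graph-cut problem on the sample, and a rounding step turns them into a partition. When the sample is random, the relaxed problem has a population-level counterpart. The excess risk measures how much worse the computed solution, extended to unseen points, performs on that problem than the optimum does.

Convergence of the eigenvalues and eigenvectors is well understood \cite{vlbb,rbd}. The excess risk was studied by Li, Ouyang and Liu \cite{lol}. For $n$ points, weights at most $C$ and functions bounded by $\sqrt B$, their main result bounds it, with probability at least $1-2\delta$, by
\begin{equation}\label{old}
8CBK\left(\sqrt{\frac1n}+2\sqrt{\frac{2\log(1/\delta)}{n}}\right)+r_n .
\end{equation}
For \emph{relaxed} RatioCut (their Theorem 1), $r_n=2K\kappa\sqrt{2\log(2/\delta)/n}$, where $\kappa$ bounds a kernel. For \emph{relaxed} NCut (their Theorem 3), $r_n=KC\sqrt{\log(2/\delta)/n}$. The first term comes from a reduction for $U$-processes, symmetrization and the Khinchin--Kahane inequality. The second requires auxiliary operators for each algorithm, the identification of their spectra, concentration results from \cite{rbd} and a perturbation theorem of Kato. Appendix A discusses other work and the origin of our tools.

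Our starting point is that an upper bound on the empirical minimum needs only one good feasible point. The population optimum is almost feasible, and a rotation and a rescaling make it exactly so. The cost of rescaling is controlled by two nonnegative quadratic forms, and one elementary lemma shows that both concentrate. The contributions are the following.
\begin{itemize}
\item We prove (\ref{old}) for both algorithms at once, without $r_n$ and without the factor $2$ before the second root. The bounds for the discrete solution follow in a few lines.
\item We make the hypotheses of \cite{lol} precise. Taken literally, its Theorem 1 is true for a degenerate reason, while the version proved here applies to general distributions. We also treat a weaker reading of its boundedness hypothesis, by counterexamples and a positive result.
\end{itemize}

\section{Preliminaries}
Let $\mathbf x_1,\dots,\mathbf x_n$ be drawn independently from a probability measure $\rho$ on $\X\subseteq\mathbb R^d$, with empirical measure $\rho_n$. Throughout, $n\ge\max(K,2)$ and $0<\delta<1/2$. The weight function $W$ is symmetric and measurable, with $0<W\le C$. Put $\mathbf W=(\frac1nW(\mathbf x_i,\mathbf x_j))_{i,j}$, let $\mathbf D$ be the diagonal matrix of its row sums, and let $\mathbf L=\mathbf D-\mathbf W$.

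The two algorithms differ only in a weight $w$ and a constant $\Lambda$:
\[
(w,\Lambda)=(1,2C)\ \text{ for RatioCut},\qquad (w,\Lambda)=(W,2)\ \text{ for NCut}.
\]
In both cases
\begin{equation}\label{sandwich}
2W\le\Lambda w\le 2C .
\end{equation}
For $\mu\in\{\rho,\rho_n\}$, the error and the constraint are given by
\begin{align*}
F_\mu(u)&=\frac12\iint W(x,y)(u(x)-u(y))^2\,d\mu(x)\,d\mu(y),\\
G_\mu(u,v)&=\iint w(x,y)\,u(x)v(x)\,d\mu(x)\,d\mu(y).
\end{align*}
We write $G_\mu(u)=G_\mu(u,u)$, and $F_\mu(U)=\sum_kF_\mu(u_k)$ for $U=(u_1,\dots,u_K)$. The subscript $\rho$ is omitted, and the subscript $\rho_n$ is replaced by a hat. A \emph{population optimum} $\widetilde U^*$ minimizes $F$ over $G$-orthonormal $K$-tuples in $L^2(\X,\rho)$.

The empirical forms depend only on the vector $\mathbf u=(u(\mathbf x_i))_i$, so we also regard them as forms on $\mathbb R^n$. Explicitly, $\hat F(\mathbf u)=\frac1n\mathbf u^T\mathbf L\mathbf u$, and $\hat G(\mathbf u)$ is $\frac1n\mathbf u^T\mathbf u$ for RatioCut and $\frac1n\mathbf u^T\mathbf D\mathbf u$ for NCut. Spectral clustering minimizes $\hat F$ over $\hat G$-orthonormal $K$-tuples in $\mathbb R^n$, which yields the first $K$ eigenvectors of $\mathbf L$ or of $\mathbf D^{-1}\mathbf L$. The factor $\frac1n$ puts the two constraints on the same scale.

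An \emph{empirical solution} $\check U=(\check u_1,\dots,\check u_K)$ is any tuple of functions whose values on the sample form such a minimizer. The standard choice \cite{vlbb} comes from the eigenvalue equation
\begin{equation}\label{ext}
\bigl(m_\mu(x)-\lambda w_\mu(x)\bigr)\,u(x)=\int W(x,y)u(y)\,d\mu(y),\qquad x\in\X,
\end{equation}
where $m_\mu(x)=\int W(x,y)\,d\mu(y)$ and $w_\mu(x)=\int w(x,y)\,d\mu(y)$. With $\mu=\rho_n$, it extends an eigenvector to every point where the factor on the left is nonzero. For NCut this is the extension used in \cite{lol}.

\section{Excess Risk Bounds}
Let $\Hs$ be a reproducing kernel Hilbert space (RKHS) on $\X$ with a continuous kernel $\Kr$, norm $\|\cdot\|$ and closed unit ball $\Hs_1$. A tuple lies in $\Hs_1$ if each component does. Since the norm can be rescaled, the radius $1$ is only a convention.

\begin{assumption}\label{bounded}
Every $u\in\Hs_1$ satisfies $\|u\|_\infty\le\sqrt B$. Equivalently, $\Kr(x,x)\le B$ for all $x$.
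\end{assumption}

This is how we read the hypothesis in \cite{lol} that $\|u\|_\infty\le\sqrt B$ for every $u\in\Hs$. Some normalization is required, because no nonzero linear space is uniformly bounded. Section \ref{scope} returns to this point. Theorems 1--4 are numbered to match their counterparts in \cite{lol}.

\subsection{Relaxed RatioCut}
\begin{theorem}\label{t1}
Consider \emph{relaxed} RatioCut under Assumption \ref{bounded}, with $\widetilde U^*$ in $\Hs_1$. With probability at least $1-2\delta$, every empirical solution $\check U$ in $\Hs_1$ satisfies
\begin{equation}\label{main}
F(\check U)-F(\widetilde U^*)\le 8CBK\left(\sqrt{\frac1n}+\sqrt{\frac{2\log(1/\delta)}{n}}\right).
\end{equation}
In particular, the bound (\ref{old}) holds.
\end{theorem}

\begin{remark}
The proof, in Appendix B, uses $F$ together with its complement $P=\Lambda G-F$. After a rotation, the components of $\widetilde U^*$ are orthogonal on the sample and only need rescaling. Shrinking a component cannot increase $\hat F$, and stretching it cannot decrease $\hat P$. Since $\hat F+\hat P=\Lambda$ on unit vectors, either fact gives the required upper bound.
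\end{remark}

We turn to the discrete solution. Let $U^*$ minimize $F$ over the $G$-normalized indicator functions of partitions of $\X$ into $K$ sets. Let $\ddot U$ be the result of rounding $\check U$. We only need $\|\ddot u_k\|_2\le1$, where $\|\cdot\|_2$ is the norm of $L^2(\X,\rho)$. In \cite[Appendix C]{lol} these norms are taken to equal $1$.

\begin{theorem}\label{t2}
In the setting of Theorem \ref{t1} and on the same event, if $\sum_k\|\ddot u_k-\check u_k\|_2\le\epsilon$, then
\[
F(\ddot U)-F(U^*)\le 2C\epsilon+8CBK\left(\sqrt{\frac1n}+\sqrt{\frac{2\log(1/\delta)}{n}}\right).
\]
\end{theorem}
The proof is in Appendix C. The rounding term in \cite{lol} is $4C\epsilon$.

\subsection{Relaxed NCut}
The proofs use the choice of algorithm only through (\ref{sandwich}), so NCut needs no separate argument.

\begin{theorem}\label{t3}
Theorem \ref{t1} holds as stated for \emph{relaxed} NCut.
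\end{theorem}
\begin{theorem}\label{t4}
Theorem \ref{t2} holds as stated for \emph{relaxed} NCut.
\end{theorem}

\begin{remark}
For NCut, \cite{lol} assumes that $W$ is smooth and bounded away from zero, in order to make the normalized Laplacian act on an RKHS. We keep the degrees in the constraint and never divide by them. Such conditions are then needed only to verify that the solutions lie in a given $\Hs_1$.
\end{remark}

\subsection{The Hypotheses}\label{scope}
This subsection compares our hypotheses with the wording of \cite{lol}. Theorems 1--4 do not depend on it. The propositions are proved in Appendix D.

Firstly, for RatioCut, \cite{lol} takes $\Hs$ to be the RKHS of the function $L(x,y)=m_\rho(x)\mathbf 1_{\{x=y\}}-W(x,y)$. This presupposes that $L$ is positive semi-definite.

\begin{proposition}\label{p1}
If $L$ is positive semi-definite, then $\rho$ is a point mass and $F\equiv0$.
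\end{proposition}

Thus Theorem 1 of \cite{lol}, exactly as printed, holds whenever its space exists, because its left side is zero. Allowing a general $\Hs$ is what gives the bound content.

Secondly, we have placed $\widetilde U^*$ in the same class as $\check U$. This is automatic when one class, with one constant $B$, serves for all sample sizes.

\begin{proposition}\label{p2}
Let Assumption \ref{bounded} hold and draw an infinite sample from $\rho$. Suppose that, with positive probability, the first $n$ points admit an empirical solution in $\Hs_1$ for infinitely many $n$. Then $\Hs_1$ contains a population optimum.
\end{proposition}

Thirdly, Remark 1 of \cite{lol} suggests a weaker reading, in which $\sqrt B$ bounds only the computed functions $\check u_k$. That is not sufficient.

\begin{proposition}\label{p3}
Let $K=2$ and consider either algorithm.
\begin{itemize}
\item[(a)] For every large even $n$ there are $\rho$ and $W\le1$ such that, with probability greater than $2/n$, Eq.~(\ref{ext}) defines an empirical solution with $\|\check u_k\|_\infty\le2$ and excess risk at least $1/3$.
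\item[(b)] Let $W\equiv1$ and let $\rho$ be uniform on $(0,1)$. For every even $n$, almost surely some smooth empirical solution satisfies Eq.~(\ref{ext}), has $\|\check u_k\|_\infty\le2$ and has excess risk at least $2$.
\end{itemize}
\end{proposition}

With $\delta=1/n$, part (a) refutes Theorem 3 of \cite{lol} under the weaker reading with $C=\sup W$. It refutes the RatioCut bound for the extension (\ref{ext}) as well. Part (b) shows that enlarging $C$ does not help without a condition on the eigenvalues. With a condition of the kind used in \cite{vlbb}, it does.

\begin{assumption}\label{smooth}
The set $\X$ is bounded and open with Lipschitz boundary, $W\ge c>0$, and $W$ has bounded continuous derivatives up to order $d+1$. The components of $\widetilde U^*$ solve Eq.~(\ref{ext}) for $\mu=\rho$, with eigenvalues $\lambda_1\le\dots\le\lambda_K$. Moreover, $\lambda_K<\inf m_\rho$ for RatioCut and $\lambda_K<1$ for NCut.
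\end{assumption}

\begin{theorem}\label{t5}
Under Assumption \ref{smooth}, for either algorithm, there is a constant $C'=C'(\X,W,\rho,K)$ with the following property. With probability at least $1-2\delta$, every empirical solution that satisfies Eq.~(\ref{ext}) and $\max_k\|\check u_k\|_\infty\le\sqrt B$ obeys (\ref{main}) with $C'$ in place of $C$.
\end{theorem}

\begin{remark}
The proof, in Appendix E, shows that $\widetilde U^*$ and $\check U$ lie in a fixed Sobolev ball with probability tending to one. So Assumption \ref{smooth} also supplies a broad family of problems to which Theorems 1--4 apply.
\end{remark}

\section{Conclusions}
The excess risk bounds for \emph{relaxed} RatioCut and \emph{relaxed} NCut follow from the concentration of two quadratic forms and a single choice of trial vectors. The boundedness hypothesis must be read as a condition on the function class if the constants are to be explicit. One limitation remains from \cite{lol}: the bounds for the discrete solution contain the rounding error $\epsilon$, for which we give no rate.

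\appendix
\section{Related Work}
The closest work is \cite{lol}, from which we take the problem, the form of the bounds and the comparison through the empirical error. We know of no other proof of these bounds. The extension (\ref{ext}) and the role of the essential spectrum appear in \cite{vlbb}. Hilbert--Schmidt concentration for graph Laplacians, and the use of a Sobolev space as in Appendix E, come from \cite{rbd}. Cao and Chen \cite{cc} obtain rates for a regularized algorithm in an RKHS through covering numbers. Terada and Yamamoto \cite{ty} bound the excess risk of kernel NCut without relaxation.

Writing a quadratic loss as a linear functional of $u\otimes u$ is a standard device in kernel PCA \cite{st,bbz}. Lemma \ref{conc} combines it with the classical variance count for pairwise statistics \cite{h48}. Estimating the energy and the constraint separately is also the approach of \cite{pb,cb} to differential operators. Trial vectors are the usual Rayleigh--Ritz tool, and for NCut our form $P$ is that of the signless Laplacian. What we add is the rescaling argument with $F$ and $P$, which replaces spectral perturbation.

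\section{Proof of Theorems 1 and 3}
We use McDiarmid's inequality \cite{mcd}. It states that if a function $Z$ of $n$ independent variables changes by at most $\beta$ when one variable is changed, then $Z\le\E Z+\beta\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$. Put
\[
\tau=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n},\qquad \eta=4CB\tau .
\]

\begin{lemma}\label{conc}
Let $a,b:\X\times\X\to[0,C/2]$ be measurable, and let
\[
Q_\mu(u)=\iint\bigl[a(x,y)(u(x)+u(y))^2+b(x,y)(u(x)-u(y))^2\bigr]\,d\mu(x)\,d\mu(y).
\]
Under Assumption \ref{bounded}, with probability at least $1-\delta$, we have $|\hat Q(u)-Q(u)|\le\eta\|u\|^2$ for all $u\in\Hs$.
\end{lemma}

\begin{proof}
Write $\Kr_x=\Kr(\cdot,x)$. In the Hilbert space $\Hs\otimes\Hs$, set
\[
h(x,y)=a(x,y)(\Kr_x+\Kr_y)^{\otimes2}+b(x,y)(\Kr_x-\Kr_y)^{\otimes2}.
\]
The parallelogram law gives $\|h\|\le M:=2CB$. Let $h_{ij}=h(\mathbf x_i,\mathbf x_j)$ and $\Delta=n^{-2}\sum_{i,j}h_{ij}-\E h_{12}$. By the reproducing property, $\hat Q(u)-Q(u)=\langle\Delta,u\otimes u\rangle$. It therefore suffices to show $\|\Delta\|\le\eta$.

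The covariance $\E\langle h_{ij}-\E h_{ij},h_{kl}-\E h_{kl}\rangle$ is at most $M^2$, and it vanishes unless the two pairs share an index. Each pair shares an index with at most $n^2-(n-2)^2=4n-4$ pairs. Only the diagonal terms contribute to $\E\Delta$, so $\|\E\Delta\|\le2M/n$. Hence
\[
\E\|\Delta\|^2\le\frac{(4n-4)M^2}{n^2}+\frac{4M^2}{n^2}=\frac{4M^2}{n}.
\]
Changing one sample point alters fewer than $2n$ of the $h_{ij}$, and so changes $\|\Delta\|$ by at most $4M/n$. McDiarmid's inequality gives $\|\Delta\|\le2M\tau=\eta$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t3}]
\textbf{(1).} Let $P_\mu=\Lambda G_\mu-F_\mu$. By the symmetry of $w$ and by (\ref{sandwich}), both $F_\mu$ and $P_\mu$ have the form in Lemma \ref{conc}, with
\[
(a,b)=\Bigl(0,\frac W2\Bigr)\quad\text{and}\quad(a,b)=\Bigl(\frac{\Lambda w}4,\frac{\Lambda w}4-\frac W2\Bigr)
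\]
respectively. The same expressions show that $\hat F$ and $\hat P$ are nonnegative on $\mathbb R^n$. With probability at least $1-2\delta$,
\begin{equation}\label{event}
|\hat F(u)-F(u)|\le\eta\|u\|^2,\qquad|\hat P(u)-P(u)|\le\eta\|u\|^2\qquad(u\in\Hs).
\end{equation}
We work on this event.

\textbf{(2).} Choose an orthogonal matrix $\mathbf R$ that diagonalizes $(\hat G(\widetilde u^*_k,\widetilde u^*_l))_{k,l}$, and put $V=\widetilde U^*\mathbf R$. Then $V$ is $G$-orthonormal, $F(V)=F(\widetilde U^*)$ and $\sum_k\|v_k\|^2=\sum_k\|\widetilde u^*_k\|^2$. The sample vectors of the $v_k$ are $\hat G$-orthogonal. They can thus be written as $t_k\mathbf e_k$, with $t_k\ge0$ and with $\mathbf e_1,\dots,\mathbf e_K$ orthonormal for $\hat G$. Where $t_k=0$, we complete the system arbitrarily, using $K\le n$.

If $t_k\ge1$, then
\[
\hat F(\mathbf e_k)\le\hat F(v_k)\le F(v_k)+\eta\|v_k\|^2 .
\]
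If $t_k<1$, then
\[
\hat F(\mathbf e_k)=\Lambda-\hat P(\mathbf e_k)\le\Lambda-\hat P(v_k)\le\Lambda-P(v_k)+\eta\|v_k\|^2=F(v_k)+\eta\|v_k\|^2 .
\]

\textbf{(3).} By minimality, $\hat F(\check U)\le\sum_k\hat F(\mathbf e_k)$. Summing the bounds of step (2) and applying (\ref{event}) to each $\check u_k$ gives
\begin{equation}\label{homog}
F(\check U)-F(\widetilde U^*)\le\eta\sum_{k=1}^K\bigl(\|\check u_k\|^2+\|\widetilde u^*_k\|^2\bigr).
\end{equation}
For tuples in $\Hs_1$ the right side is at most $2K\eta=8CBK\tau$, which is (\ref{main}).
\end{proof}

\section{Proof of Theorems 2 and 4}
\begin{proof}
The function $\sqrt F$ is a seminorm, and $F(u)\le C\operatorname{Var}_\rho(u)\le C\|u\|_2^2$. Since $s^2-t^2\le2s(s-t)$,
\[
F(\ddot u_k)-F(\check u_k)\le2\sqrt{F(\ddot u_k)}\sqrt{F(\ddot u_k-\check u_k)}\le2C\|\ddot u_k-\check u_k\|_2 .
\]
Also $F(\widetilde U^*)\le F(U^*)$, because $U^*$ is $G$-orthonormal. Sum over $k$ and add (\ref{main}).
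\end{proof}

\section{Proof of the Propositions}
\begin{proof}[Proof of Proposition \ref{p1}]
Take expectations in $n^{-2}\sum_{i,j}L(\mathbf x_i,\mathbf x_j)\ge0$ and let $n\to\infty$. As $L$ is bounded,
\[
0\le\iint L\,d\rho\,d\rho=\int m_\rho(x)\bigl(\rho(\{x\})-1\bigr)\,d\rho(x).
\]
Since $m_\rho>0$, some point has mass $1$. Then $F\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Apply (\ref{event}) with $\delta=n^{-2}$. By the Borel--Cantelli lemma and polarization, almost surely $\hat F\to F$ and $\hat G\to G$ uniformly for arguments in $\Hs_1$.

Let $U$ be a fixed $G$-orthonormal tuple in $L^2(\X,\rho)$, with $\hat G$-Gram matrix $\Gamma_n$. Averages of an integrable kernel over pairs of distinct indices converge almost surely to its mean \cite{h61}, and the diagonal terms here are $\mathcal O(1/n)$ almost surely. Hence $\hat F(U)\to F(U)$ and $\Gamma_n\to\mathbf I$. Testing with $U\Gamma_n^{-1/2}$ gives $\limsup\hat F(\check U)\le F(U)$. Letting $U$ run through a minimizing sequence, we find that almost surely $\limsup\hat F(\check U)$ is at most the population infimum.

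Fix a sample path with these properties and with empirical solutions in $\Hs_1$ for infinitely many $n$. A subsequence of them converges weakly to a tuple $V$ in $\Hs_1$, hence pointwise and boundedly. By dominated convergence, $V$ is $G$-orthonormal and attains the infimum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
\textbf{(a).} On $\X=\{-1,0,1\}$, give $0$ the mass $n^{-2}$ and split the rest equally. Let $W(x,x)=1$, $W(1,-1)=1/2$ and $W(0,\pm1)=n^{-3}$. For a smooth example on an open set, replace the points by short intervals and extend $W$ to be locally constant.

With probability $(1-n^{-2})^n\binom{n}{n/2}2^{-n}\sim\sqrt{2/(\pi n)}$, the sample consists of $n/2$ copies of each of $\pm1$. Then $\mathbf D=\frac34\mathbf I$, and $\mathbf L$ has the eigenvalues $0,\frac12,\frac34,\dots,\frac34$. Equation (\ref{ext}) gives $\check U=(1,x)$ for RatioCut and $\check U=\sqrt{4/3}\,(1,x)$ for NCut. In both cases $F(\check U)\ge\frac12(1-n^{-2})^2$.

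On the other hand, the indicators of $\{0\}$ and $\{\pm1\}$ each have error at most $n^{-5}$. Their values of $G$ are at least $n^{-4}$ and $\frac34(1-n^{-2})^2$. Normalizing them shows $F(\widetilde U^*)=\mathcal O(1/n)$.

\textbf{(b).} Here $F(u)=\operatorname{Var}_\rho(u)$, and the pair $(1,\sqrt2\cos\pi x)$ shows $F(\widetilde U^*)\le1$. Both Laplacians equal $\mathbf I-\frac1n\mathbf 1\mathbf 1^T$. Take $\check u_1=1$. Let $\check u_2$ be smooth, equal to $1$ on half of the sample and to $-1$ on the other half. It solves Eq.~(\ref{ext}) with $\lambda=1$, whatever its other values are. We may choose them so that $\|\check u_2\|_\infty\le2$ and $\operatorname{Var}_\rho(\check u_2)\ge3$.
\end{proof}

\section{Proof of Theorem 5}
\begin{proof}
All constants below depend only on $\X,W,\rho,K$, and we take $C=\sup W$. Let $\Hs$ be the Sobolev space $H^{d+1}(\X)$. By the Sobolev embedding theorem \cite{adams}, it is an RKHS with a bounded continuous kernel. As $\X$ is bounded, its norm is at most a constant times the largest supremum norm of a derivative of order at most $d+1$. We work on the event (\ref{event}) for this space, on which $\eta=\mathcal O(\tau)$. Since $\Lambda G=F+P$, polarization gives
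\begin{equation}\label{polar}
|\hat G(u,v)-G(u,v)|\le\mathcal O(\tau)\|u\|\|v\| .
\end{equation}

\textbf{(1).} Let $u$ solve Eq.~(\ref{ext}) with $G_\mu(u)=1$, and suppose that $m_\mu-\lambda w_\mu\ge\gamma>0$. Then $\int|u|\,d\mu\le\max(1,c^{-1/2})$ and $\lambda=F_\mu(u)\in[0,\Lambda]$. Thus $m_\mu-\lambda w_\mu$ and the right side of Eq.~(\ref{ext}) have derivatives of size $\mathcal O(1)$ up to order $d+1$. By the quotient rule, $\|u\|$ is bounded in terms of $\gamma$ and the fixed data. In particular, the components of $\widetilde U^*$ lie in $\Hs$.

\textbf{(2).} On the span of $\widetilde U^*$ we have $F\le\lambda_KG$ and $\|u\|^2=\mathcal O(G(u))$. Hence $\hat F\le(\lambda_K+\mathcal O(\tau))G$ and $\hat G\ge(1-\mathcal O(\tau))G$ on this span. For small $\tau$, the min--max principle shows that the first $K$ empirical eigenvalues satisfy $\hat\lambda_k\le\lambda_K+\mathcal O(\tau)$.

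For NCut, the factor in Eq.~(\ref{ext}) is $(1-\hat\lambda_k)m_{\rho_n}$, and $m_{\rho_n}\ge c$. For RatioCut it is $m_{\rho_n}-\hat\lambda_k$, and (\ref{polar}) with $u=W(x,\cdot)$ and $v=1$ gives $\|m_{\rho_n}-m_\rho\|_\infty=\mathcal O(\tau)$. In both cases there are constants $\gamma,\tau_0>0$ such that the factor is at least $\gamma$ whenever $\tau\le\tau_0$.

\textbf{(3).} If $\tau\le\tau_0$, step (1) gives $\|\check u_k\|=\mathcal O(1)$, so (\ref{homog}) bounds the excess risk by $\mathcal O(\tau)$. This is $\mathcal O(B\tau)$, since $1=\hat G(\check u_1)\le\max(1,C)B$. If $\tau>\tau_0$, the excess risk is at most $F(\check U)\le CBK\le CBK\tau/\tau_0$. In either case it is at most $8C'BK\tau$ for a suitable $C'$.
\end{proof}

\end{document}
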